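\documentclass[tightenlines,floats,pre,11pt]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sech}{sech}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Fixed Connections and Silent Nodes:\\ Sharp Thresholds for Complex Mean--Field Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of binary nodes with fixed symmetric connections, in which
a node is active at each step with probability $\rho$ and silent otherwise.
We work in the mean--field limit, with finitely many real--valued patterns,
weights of operator norm at most one, and inverse temperature $\beta$. We
determine exactly when such a network can do more than settle or alternate,
both when (\textit{a}) all nodes share the same $\rho$ and when (\textit{b})
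two or more values are allowed. In case (\textit{a}) we prove that
(\textit{i}) every limit point has period at most two if
$\beta\rho(1-\rho)\le 1+(1-\rho)^2$, which extends the period--two theorem
for parallel updating. As soon as this inequality fails, (\textit{ii})
suitably designed weights reproduce any smooth flow on a sphere of any
dimension. They do so on an attracting invariant manifold, on a slow time
scale, and up to an arbitrarily small $C^1$ error in the vector field. In
case (\textit{b}), (\textit{iii}) the period--two regime disappears: with
$\rho$ the largest allowed value, all limit points are fixed points if
$\rho(1+\beta)\le2$, and every flow can be reproduced otherwise. Thus
(\textit{iv}), above these thresholds, chaos and itinerancy among patterns
need no time dependence of the connections.
\end{abstract}

\maketitle

\section{Introduction and motivation}

Networks with symmetric connections are expected to behave simply. If the
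nodes are updated one at a time, the activity descends an energy and settles
\cite{hopfield}. If they are all updated together, it settles or alternates
between two states \cite{goles,marcus}. Marro, Torres and Cortes \cite{mtc}
studied what lies between these extremes. In their model only a fraction
$\rho$ of the nodes is active at each step, and Hebbian weights are modulated
by the current activity. They observed period doubling, chaos and itinerancy
among the stored patterns once $\rho$ exceeds a threshold. They attributed
this to the two ingredients acting together, and argued that it disappears
when the weights are fixed; see also \cite{tmcw}. Here we remove the time
dependence of the weights and ask how much silent nodes can do by themselves.
The answer differs between two situations.

\noindent(\textit{a}) \textit{Equally active nodes.} Every node is updated at
the same rate $\rho$. This is the case analyzed in \cite{mtc}. Both
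$\rho\to0$ and $\rho=1$ give simple dynamics, so the question is how far
simplicity extends inwards from the two ends.

\noindent(\textit{b}) \textit{Unequally active nodes.} Some nodes are updated
more often than others. This possibility is among the motivations given in
\cite{mtc}, although it is not analyzed there.

In case (\textit{a}) the mean--field equations are those of a leaky
discrete--time analog network. For such networks, lower bounds on the spectrum
of the weights are known to force convergence to fixed points
\cite{marcus,chen,wang}, and Chen and Aihara \cite{chen} proved that chaos can
occur when the self--coupling is sufficiently large. These results leave a gap
between order and chaos, and the period--two theorem of Marcus and Westervelt
\cite{marcus} covers only $\rho=1$. Universal behavior is known when a
direction is supplied from outside. It may come from asymmetric weights
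\cite{funahashi}, from a prescribed periodic updating schedule \cite{rios}, or
from a periodic drive or a second heat bath \cite{stahl}. None of these is
present when nodes simply fall silent at random.

We close the gap in both situations. For (\textit{a}) we find a Lyapunov
function that limits the period to two up to an explicit curve in the
$(\rho,\beta)$ plane. Immediately beyond that curve, we construct networks
that approximate any prescribed flow. For (\textit{b}) the same construction
works as soon as a fixed point can undergo period doubling, however small the
difference between the rates. To our knowledge, the period--two theorem for
$\rho<1$ and both sharpness statements are new.

Several of the tools are borrowed. Adding convexity inequalities between
different times is the idea behind the multipliers of Zames and Falb
\cite{zames}. Scale separation was used by Orponen \cite{orponen} to make
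symmetric connections act in one direction. Breaking reciprocity by periodic
modulation is familiar in wave physics \cite{sounas}. Steering activity along
a continuous attractor appears in \cite{zhang}, where it is done with
asymmetric weights. Realizing arbitrary vector fields on invariant manifolds
is a method of Pol\'a\v{c}ik and Vakulenko \cite{polacik,vakulenko}.

\section{Definition of the network model}

Consider $N$ nodes with activities $s_i=\pm1$. Node $i$ carries a vector
$\xi_i\in\R^M$ of pattern entries and a \textit{rate} $\rho_i$, which belongs
to a given finite set $R\subset(0,1]$. The pairs $(\xi_i,\rho_i)$ are
independent copies of a bounded random variable $(\xi,\rho)$, and $\E$ denotes
the average over its law. The weights are
\begin{equation}
w_{ij}=N^{-1}\,\xi_i\cdot Q\xi_j ,
\end{equation}
where $Q$ is a fixed symmetric matrix. The Hebb rule is $Q=\mathrm{Id}$. At
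each step, node $i$ is active with probability $\rho_i$, independently of the
others. An active node takes the value $\pm1$ with probability
$\frac12(1\pm\tanh\beta h_i)$, where $h_i=\sum_{j\ne i}w_{ij}s_j$. A silent
node keeps its value. There are no external fields.

As in \cite{mtc}, we let $N\to\infty$ with $M$ fixed. The mean activity
$x_t\in[-1,1]$, a function of $(\xi,\rho)$, then obeys
\begin{equation}
x_{t+1}=(1-\rho)\,x_t+\rho\tanh(\beta Wx_t),\qquad Wx=\xi\cdot Q\,\E[\xi x].
\label{mf}
\end{equation}
The operator $W$ is self--adjoint for the product $(x,y)=\E[xy]$. Only
$\beta W$ matters, so we fix the scale by requiring
\begin{equation}
\|W\|\le1 .
\label{norm}
\end{equation}
Hebbian weights with independent unbiased binary patterns have $\|W\|=1$. By a
\textit{network} we shall mean a choice of $M$, $Q$ and the law of
$(\xi,\rho)$ that satisfies (\ref{norm}).

The overlaps $\pi^{\varrho}=\E[\xi x\,\mathbf 1_{\rho=\varrho}]$,
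$\varrho\in R$, obey a closed equation $\pi_{t+1}=F(\pi_t)$, where
\begin{equation}
F(\pi)^{\varrho}=(1-\varrho)\pi^{\varrho}+\varrho\,
\E\Big[\mathbf 1_{\rho=\varrho}\,\xi\tanh\Big(\beta\,\xi\cdot Q\sum_{\varrho'}\pi^{\varrho'}\Big)\Big].
\label{F}
\end{equation}
We regard $F$ as a smooth map on the linear span of the possible overlaps. For
a single rate it is the time equation of \cite{mtc} with fixed weights. Our
theorems concern this limit. We return to finite $N$ at the end of the next
section.

\section{Description of main results}

Define
\begin{equation}
\beta_1(\rho)=\frac{2-\rho}{\rho},\qquad
\beta_2(\rho)=\frac{1+(1-\rho)^2}{\rho(1-\rho)},
\end{equation}
with $\beta_2(1)=\infty$. One has $1\le\beta_1<\beta_2$. Throughout,
$\rho_1=\max R$.

\begin{theorem}\label{order}
The following hold for every network and every initial condition.

(i) If $\beta\le\beta_1(\rho_1)$, then $\|x_{t+1}-x_t\|\to0$. Hence every
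limit point of the overlaps is a fixed point of $F$.

(ii) If $R=\{\rho\}$ and $\beta\le\beta_2(\rho)$, then
$\|x_{t+2}-x_t\|\to0$. Hence every limit point of the overlaps is a fixed
point of $F^2$.
\end{theorem}

Part (i) is a criterion of the known type \cite{marcus,chen,wang}. We include
its short proof in order to cover several rates and the case of equality. The
next result shows that no restriction of this kind survives beyond these
bounds. Let $S$ be the unit sphere of $\R^d$, $d\ge2$.

\begin{theorem}\label{flows}
Assume either that

(a) $R=\{\rho\}$ and $\beta>\beta_2(\rho)$, or that

(b) $R$ has at least two elements and $\beta>\beta_1(\rho_1)$.

\noindent There is $r=r(\beta,d)>0$ with the following property. Let $X$ be
any $C^1$ vector field on $S$, and let $\delta>0$. For every sufficiently
small $\varepsilon>0$ there is a network with rates in $R$ such that:
\begin{enumerate}
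\item A fraction at least $1-\delta$ of the nodes, called the memory, are
connected among themselves by a multiple of the Hebb rule for $d$ real--valued
patterns. Let $m\in\R^d$ be the overlaps of the memory with these patterns.
\item $F^4$ has an attracting invariant $C^1$ manifold $\Sigma_\varepsilon$,
on which $\big||m|-r\big|<\delta$. The direction $u=m/|m|$ maps
$\Sigma_\varepsilon$ diffeomorphically onto $S$.
\item On $\Sigma_\varepsilon$,
\begin{equation}
u_{t+4}=u_t+\varepsilon X_\varepsilon(u_t),\qquad
\|X_\varepsilon-X\|_{C^1(S,\R^d)}<\delta .
\label{euler}
\end{equation}
\end{enumerate}
\end{theorem}

For equally active nodes there are therefore three regimes:
\begin{enumerate}
\item For $\beta\le\beta_1(\rho)$, only fixed points.
\item For $\beta_1(\rho)<\beta\le\beta_2(\rho)$, only fixed points and
two--cycles. Stable two--cycles do occur, by the proof of Lemma \ref{clock}.
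\item For $\beta>\beta_2(\rho)$, arbitrary flows in the sense of Theorem
\ref{flows}.
\end{enumerate}
The third regime is empty if $\beta\le2+2\sqrt2$. Otherwise it is the interval
$\rho_-<\rho<\rho_+$, where
\begin{equation}
\rho_\pm=\frac{\beta+2\pm\sqrt{\beta^2-4\beta-4}}{2(\beta+1)} .
\end{equation}
For example, at $\beta=20$ two--cycles become possible above
$\rho=2/21\simeq0.095$, while $\rho_-\simeq0.101$ and $\rho_+\simeq0.947$. For
unequally active nodes the second regime is absent.

\subsection*{Order below the thresholds}

Let $I(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)$, so that $I'$ is the
inverse of $\tanh$. For $y=\tanh h$ and $y'\in[-1,1]$, put
$B(y',y)=I(y')-I(y)-h(y'-y)$. Since $I''(y)\ge1+y^2$, integrating twice gives,
with $e=y'-y$,
\begin{equation}
B(y',y)\ge\frac{e^2}2+\frac{e^2}{12}\,(6y^2+4ye+e^2)\ge\frac{e^2}2+\frac{e^4}{36}.
\label{pinsker}
\end{equation}
If also $y'=\tanh h'$, the identity $\log\cosh h=hy-I(y)$ gives
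\begin{equation}
B(y',y)=\log\cosh h-\log\cosh h'-y'(h-h').
\label{dual}
\end{equation}
We write $[x,y]=(x,\beta Wy)$, $[x]=[x,x]$ and $y_t=\tanh(\beta Wx_t)$. By
(\ref{norm}), $[x]\ge-\beta\|x\|^2$.

\medskip\noindent\textit{Proof of Theorem \ref{order}(i).}
Let $e=y_t-x_t$ and $h=\beta Wx_t$, so that $x_{t+1}=x_t+\rho e$. Since
$I''\ge1$,
\begin{align*}
I(x_{t+1})&\le(1-\rho)I(x_t)+\rho I(y_t)-\tfrac12\rho(1-\rho)e^2\\
&=I(x_t)+\rho he-\rho B(x_t,y_t)-\tfrac12\rho(1-\rho)e^2 .
\end{align*}
Also $\frac12[x_{t+1}]-\frac12[x_t]\ge\E[\rho he]-\frac\beta2\E[\rho^2e^2]$.
By (\ref{pinsker}), the bounded quantity
$\mathcal F_t=\E I(x_t)-\frac12[x_t]$ satisfies
\[
\mathcal F_{t+1}-\mathcal F_t\le
-\tfrac12\E\big[\rho(2-\rho-\beta\rho)e^2\big]-\tfrac1{36}\E[\rho e^4].
\]
The hypothesis gives $2-\rho-\beta\rho\ge0$ for every rate in $R$. Hence
$\E[\rho e^4]\to0$, and the claim follows.\done

\noindent\textit{Proof of Theorem \ref{order}(ii).}
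Now $a=1-\rho$ is a constant. Put $\Delta_t=x_{t+2}-x_t$ and
$\sigma_t=y_{t+2}-y_t$, so that
\begin{equation}
\rho y_t=x_{t+1}-ax_t,\qquad \Delta_{t+1}=a\Delta_t+\rho\sigma_t .
\label{rec}
\end{equation}
Let $\ell_t=\E\log\cosh(\beta Wx_t)$ and
$P_t=[x_t,x_{t+1}]-\frac a2([x_t]+[x_{t+1}])$. The Lyapunov function is
\begin{equation}
L_t=(1-a^2)\Big(\ell_t+\ell_{t+1}-\frac{P_t}{\rho}\Big)+\frac a{2\rho}[\Delta_t].
\label{L}
\end{equation}
The symmetry of $W$ and (\ref{rec}) give
\begin{align*}
P_{t+1}-P_t&=\rho[y_t,\Delta_t]-\tfrac a2[\Delta_t],\\
[\Delta_{t+1}]-[\Delta_t]&=-(1-a^2)[\Delta_t]+2a\rho[\sigma_t,\Delta_t]+\rho^2[\sigma_t].
\end{align*}
When these are inserted in (\ref{L}), the terms in $[\Delta_t]$ cancel and
\[
L_{t+1}-L_t=(1-a^2)\big(\ell_{t+2}-\ell_t-[y_t,\Delta_t]\big)
+a^2[\sigma_t,\Delta_t]+\tfrac{a\rho}2[\sigma_t].
\]
On the other hand, (\ref{dual}) gives
\[
\E B(y_t,y_{t+2})=\ell_{t+2}-\ell_t-[y_t,\Delta_t],\qquad
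\E B(y_{t+2},y_t)=\ell_t-\ell_{t+2}+[y_{t+2},\Delta_t].
\]
Therefore, using (\ref{pinsker}) in the second line,
\begin{align}
L_{t+1}-L_t&=\E B(y_t,y_{t+2})+a^2\,\E B(y_{t+2},y_t)+\tfrac{a\rho}2[\sigma_t]\notag\\
&\ge\tfrac12(1+a^2-a\rho\beta)\|\sigma_t\|^2+\tfrac1{36}\E\sigma_t^4 .
\end{align}
The coefficient of $\|\sigma_t\|^2$ is nonnegative exactly when
$\beta\le\beta_2(\rho)$. Since $L_t$ is bounded, $\|\sigma_t\|\to0$. Since
$a<1$, (\ref{rec}) then gives $\|\Delta_t\|\to0$.\done

\subsection*{Arbitrary flows above the thresholds}

The network for Theorem \ref{flows} has three parts. The memory by itself has
a sphere of equilibria. A small \textit{clock} oscillates spontaneously. Still
smaller \textit{pairs} of populations listen to both, and their reaction
pushes the memory along the sphere. From now on we assume (a) or (b), so that
$\beta>1$, and we fix $c\in(1,\beta)$.

\medskip\noindent\textit{Populations.}
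A population is a set of nodes with a common rate, whose vectors $\xi$ all
equal one coordinate vector reserved for that population. Let population $k$
have mass (probability) $p_k$ and activity $x^k$. The argument of $\tanh$ for
it is $\sum_lG_{kl}x^l$, where $G_{kl}=\beta Q_{kl}p_l$ is the \textit{gain}
from $l$ to $k$. A table of gains comes from a symmetric $Q$ precisely when
$p_kG_{kl}=p_lG_{lk}$. In the orthonormal basis of normalized indicator
functions,
\begin{equation}
G_{lk}=\frac{p_k}{p_l}\,G_{kl},\qquad
(\beta W)_{kl}=\sqrt{\frac{p_k}{p_l}}\;G_{kl}.
\label{gain}
\end{equation}
Only ratios of masses matter, so we need not normalize them. We may choose the
gain from a large population to a small one freely. By (\ref{gain}), the
reverse gain and the contribution to $\|W\|$ both vanish with the ratio of the
masses.

We call a fixed point of $F^4$ \textit{regular} if all eigenvalues of $DF^4$
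there are nonzero and of modulus less than one. Regular fixed points persist
under $C^1$--small perturbations.

\begin{lemma}\label{clock}
There is a network of finitely many populations of rate $\rho_1$, with
$\|W\|<1$, for which $F^4$ has a regular fixed point. Along its orbit one
activity is a nonzero constant. In case (a), two other activities are $\chi_t$
and $\chi_{t-1}$, where $\chi_2\ne\chi_0$. In case (b), another activity is
$\chi_t=(-1)^t\chi_0\ne0$.
\end{lemma}

\noindent\textit{Proof.}
Write $\rho=\rho_1$ and $a=1-\rho$. An isolated population with self--gain $c$
has a fixed point $x=\tanh cx>0$. Its slope $a+\rho c\sech^2cx$ lies in
$(0,1)$. This provides the constant.

Next consider the odd map
\begin{equation}
y\mapsto\lambda y-\nu\tanh Jy,\qquad 0\le\lambda<1,\quad\nu>0 .
\label{odd}
\end{equation}
For $J>(1+\lambda)/\nu$ it has a two--cycle $\pm y_*$, where
$(1+\lambda)y_*=\nu\tanh Jy_*$ and $y_*>0$. Strict concavity of $\tanh$ on
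$(0,\infty)$ shows that the slope at $\pm y_*$ exceeds $-1$. As $J$ decreases
to $(1+\lambda)/\nu$, we have $y_*\to0$ and the slope tends to $-1$. So the
slope lies in $(-1,0)$ for $J$ slightly above this value.

A population with self--gain $-J$ obeys (\ref{odd}) with
$(\lambda,\nu)=(a,\rho)$, and $(1+a)/\rho=\beta_1<\beta$. It thus has a regular
two--cycle for some $J<\beta$. This settles case (b).

In case (a) we have $0<a<1$. We add to these two populations a third,
\[
z_{t+1}=az_t+\rho\tanh(\theta_t-Jz_t),
\]
and at first neglect its reaction on them. The gains from the constant and the
alternating population can produce any input $\theta_t$ of period two. Let
$z_*=1/(1+a)$. Choose $\theta_t=Jz_*$ for even $t$ and $\theta_t=\Theta$ for
odd $t$. As $\Theta\to\infty$, the two--step map from an even time converges
in $C^1[-1,1]$ to
\[
z\mapsto a^2z-a\rho\tanh J(z-z_*)+\rho .
\]
Because $a^2z_*+\rho=z_*$, this is (\ref{odd}) for $y=z-z_*$, with
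$(\lambda,\nu)=(a^2,a\rho)$. Its threshold is $(1+a^2)/(a\rho)=\beta_2<\beta$.
Take $J<\beta$ slightly above $\beta_2$, and then take $\Theta$ large. The
Jacobian of the three populations is triangular, so $F^4$ has a regular fixed
point with $z_2\ne z_0$.

By (\ref{gain}), this remains true with $\|W\|<1$ when the third population
has a small positive mass and its reaction is restored. Put $\chi_t=z_t$.
Finally, take two uncoupled copies of this network, the second one step behind
the first, together with a separate constant population.\done

\noindent\textit{Pairs.}
In case (a), put $\rho_2=\rho_1$, $b_1(t)=1+\chi_t$ and $b_2(t)=1+\chi_{t-1}$.
In case (b), choose $\rho_2\in R$ different from $\rho_1$, and put
$b_1(t)=b_2(t)=1+\chi_t$. Let $a_i=1-\rho_i$. A pair consists of two
populations of equal mass with rates $\rho_1,\rho_2$ and mutual gain $\gamma$:
\begin{equation}
\begin{aligned}
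z^1_{t+1}&=a_1z^1_t+\rho_1\tanh\big(\alpha_1+b_1(t)+\gamma z^2_t\big),\\
z^2_{t+1}&=a_2z^2_t+\rho_2\tanh\big(\alpha_2+b_2(t)+\gamma z^1_t\big).
\end{aligned}
\label{pair}
\end{equation}
For constant $\alpha_i$ and $|\gamma|<1$, each step is a contraction in the
maximum norm. There is then a unique solution of period four, and it depends
smoothly on $(\alpha_1,\alpha_2,\gamma)$ by the implicit function theorem. Let
$Z_i=\langle z^i\rangle$, where $\langle\cdot\rangle$ is the average over four
steps.

Put $\gamma_0=\sqrt{a_1a_2}$ if $a_1a_2>0$, and $\gamma_0=1$ otherwise. The
Jacobian determinant of one step is $a_1a_2-\vartheta\gamma^2$ with
$0<\vartheta\le1$. It is therefore nonzero when $0<|\gamma|<\gamma_0$.

For a sequence $v$ of period four, let $K_iv$ be the periodic solution of
$z_{t+1}=a_iz_t+\rho_iv_t$. The operator $K_i$ multiplies $e^{\mathrm i\omega t}$
by $\rho_i/(e^{\mathrm i\omega}-a_i)$; in particular it preserves averages.
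With $D_i(t)=\sech^2b_i(t)$, define
\begin{equation}
\Gamma=\langle D_2\,K_1D_1\rangle-\langle D_1\,K_2D_2\rangle .
\label{Gamma}
\end{equation}
To first order in $\gamma$, at $\alpha_1=\alpha_2=0$, the difference
$\partial Z_2/\partial\alpha_1-\partial Z_1/\partial\alpha_2$ is
$\gamma\Gamma$. Thus $\Gamma$ measures the failure of the averaged response to
be reciprocal.

We claim that $\Gamma\ne0$. In case (a), $K_1=K_2$ and $D_2(t)=D_1(t-1)$. Only
the frequencies $\pm\pi/2$ contribute, and
\[
\Gamma=\frac{\rho_1}{4(1+a_1^2)}
\Big\{\big(D_1(0)-D_1(2)\big)^2+\big(D_1(1)-D_1(3)\big)^2\Big\}.
\]
In case (b), $D_1=D_2$ has period two. Only the frequency $\pi$ contributes,
and
\[
\Gamma=\frac{\big(D_1(0)-D_1(1)\big)^2}{4}
\Big(\frac{\rho_2}{2-\rho_2}-\frac{\rho_1}{2-\rho_1}\Big).
\]
Since $b_1\ge0$ and $\sech^2$ is injective on $[0,\infty)$, Lemma \ref{clock}
shows that both expressions are nonzero.

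Now let the inputs depend on $u\in S$ through $\alpha_i=v_i\cdot u+\theta_i$,
with $v_i\in\R^d$ and $\theta_i\in\R$. Let $\Pi_u$ be the orthogonal
projection onto $u^\perp$, and let $\nabla$ be the gradient on $S$. The
\textit{force} of the pair is the vector field
\begin{equation}
V=Z_1\nabla\alpha_1+Z_2\nabla\alpha_2=\Pi_u(Z_1v_1+Z_2v_2).
\label{force}
\end{equation}

\begin{lemma}\label{dense}
Finite sums $\sum_j\kappa_jV_j$, where $\kappa_j>0$ and $V_j$ is the force of
a pair with $0<|\gamma_j|<\gamma_0$, are dense in the $C^1$ vector fields on
$S$.
\end{lemma}

We use the following theorem of Hornik (Theorem 3 of \cite{hornik}). If
$f\in C^k(\R)$ is bounded and nonconstant, then linear combinations of the
functions $u\mapsto f(v\cdot u+\theta)$ approximate any function in
$C^k(\R^d)$, together with its derivatives up to order $k$, uniformly on
compact sets.

\medskip\noindent\textit{Proof.}
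Let $\mathcal C$ be the closure of these sums. It is a closed convex cone. It
is invariant under the action $(OV)(u)=O\,V(O^{-1}u)$ of the orthogonal group,
because the vectors $v_i$ can be rotated.

We first show that $\mathcal C$ is a linear space. Let $V\in\mathcal C$. The
Haar average $\int OV\,dO$ is an invariant tangent field. It vanishes, since
the stabilizer of $u$ contains the map that acts as $-1$ on $u^\perp$. For any
neighborhood $U$ of the identity, therefore,
\[
-\frac1{|U|}\int_UOV\,dO=\frac1{|U|}\int_{U^c}OV\,dO\in\mathcal C .
\]
The map $O\mapsto OV$ is continuous in $C^1$, so shrinking $U$ gives
$-V\in\mathcal C$. Being a closed linear space, $\mathcal C$ contains the
fields (\ref{force}) at $\gamma=0$, and also their derivatives with respect to
the parameters.

Next we obtain all gradients. Take $\gamma=0$ and $v_2=0$, and differentiate
in $\theta_1$. The result is $\nabla\big(f(\alpha_1)\big)$, where
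$f(\alpha)=\langle\tanh(\alpha+b_1)\rangle$ is smooth, bounded and
nonconstant. By Hornik's theorem with $k=2$, $\mathcal C$ contains the
gradient of every smooth function on $S$.

Finally we obtain all fields. Write $Y_i=\tanh(\alpha_i+b_i)$ and
$Y_i'=\sech^2(\alpha_i+b_i)$. At $\gamma=0$ the periodic solution of
(\ref{pair}) is $z^i=K_iY_i$. In general
$Z_1=\langle\tanh(\alpha_1+b_1+\gamma z^2)\rangle$, and similarly for $Z_2$.
Hence
\[
\partial_\gamma V\big|_{\gamma=0}
=\langle Y_1'K_2Y_2\rangle\nabla\alpha_1+\langle Y_2'K_1Y_1\rangle\nabla\alpha_2 .
\]
Subtracting the gradient of $\langle Y_1K_2Y_2\rangle$, we find
\[
\big(\langle Y_2'K_1Y_1\rangle-\langle Y_1K_2Y_2'\rangle\big)\nabla\alpha_2\in\mathcal C .
\]
Put $\alpha_2=\tau\,v\cdot u$, divide by $\tau$, and let $\tau\to0$. This shows
that $g(v_1\cdot u+\theta_1)\,\Pi_uv\in\mathcal C$ for all $v,v_1,\theta_1$,
where
\[
g(\alpha)=\big\langle D_2\,K_1\tanh(\alpha+b_1)\big\rangle
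-\big\langle\tanh(\alpha+b_1)\,K_2D_2\big\rangle .
\]
The function $g$ is smooth and bounded, and $g'(0)=\Gamma\ne0$. By Hornik's
theorem with $k=1$, $\varphi(u)\Pi_uv\in\mathcal C$ for every
$\varphi\in C^1(S)$ and every $v$. Any $C^1$ tangent field has the form
$X=\sum_\mu X^\mu(u)\,\Pi_ue_\mu$, where the $e_\mu$ are the coordinate
vectors.\done

\noindent\textit{Proof of Theorem \ref{flows}.}
The memory has mass $1$ and rate $\rho_1$. Its nodes have $\xi=(\eta,0)$,
where $\eta$ is uniform on the sphere of radius $\sqrt d$ in $\R^d$. Its
overlaps are $m=\E_\eta[\eta x]$. Since $\E_\eta[\eta^\mu\eta^\nu]=\delta_{\mu\nu}$,
the rules (\ref{gain}) apply to each $m^\mu$ as they do to a population of mass
$1$. Set
\[
H(v)=\E_\eta[\eta\tanh(\eta\cdot v)]=\psi(|v|)\frac v{|v|},\qquad
\psi(s)=\E_\eta[\eta^1\tanh(s\eta^1)].
\]
On $[0,\infty)$ the function $\psi$ is bounded, strictly increasing and
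strictly concave, with $\psi'(0)=1$. So there is a unique $r>0$ with
$\psi(cr)=r$, and $0<c\psi'(cr)<1$. We give the memory the Hebbian self--gain
$c\,\mathrm{Id}$.

Add the clock of Lemma \ref{clock}, with total mass $\delta/2$ and no
connection to the memory. By Lemma \ref{dense}, choose pairs such that
$X_0=\sum_j\kappa_jV_j$ satisfies $\|X_0-X\|_{C^1}<\delta/2$. Give each
population of pair $j$ the mass $\varepsilon\kappa_jcr^2/(4\rho_1)$. Its
population $i$ receives $v_{ij}\cdot m/r$ from the memory. It also receives
from the clock the linear combination of activities that equals
$\theta_{ij}+b_i(t)$ on the periodic orbit. All reverse gains are fixed by
(\ref{gain}), so the weights are exactly symmetric.

The reaction on the clock is $O(\varepsilon)$, and the memory obeys
\begin{equation}
m_{t+1}=a_1m_t+\rho_1H(cm_t+\varepsilon\phi_t),\qquad
\phi_t=\frac{cr}{4\rho_1}\sum_j\kappa_j\big(v_{1j}z^1_{j,t}+v_{2j}z^2_{j,t}\big).
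\label{memory}
\end{equation}
Up to entries of order $\sqrt\varepsilon$, the matrix of $\beta W$ is block
diagonal. The clock block has norm less than $\beta$, the memory block has norm
$c<\beta$, and the pair blocks have norms $|\gamma_j|<1$. For small
$\varepsilon$ we therefore have $\|W\|<1$, and statement 1 holds.

We use $m$ and the activities of the populations as coordinates. In them the
map $F=F_\varepsilon$ depends smoothly on $\varepsilon$, including at
$\varepsilon=0$. The map $F_0^4$ has a smooth sphere $\Sigma_0$ of fixed
points, parametrized by $u\in S$. On it the clock is at its regular fixed
point, $m=ru$, and each pair is at the initial point of its periodic solution.

Along $\Sigma_0$ the derivative of $F_0^4$ is block triangular. The clock and
pair blocks have nonzero eigenvalues of modulus less than one. The memory block
is the identity on $u^\perp$, and has the radial eigenvalue
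$(a_1+\rho_1c\psi'(cr))^4\in(0,1)$. So $F_0^4$ is a diffeomorphism near
$\Sigma_0$, and $\Sigma_0$ is normally hyperbolic and attracting.

We now apply the persistence theorem (\cite{fenichel}; Theorem 4.1 of
\cite{hps}). It states that a compact, boundaryless, normally hyperbolic
attracting manifold of a $C^1$ diffeomorphism survives every sufficiently
$C^1$--small perturbation, as an attracting invariant $C^1$ manifold which tends
to the original one in $C^1$. We obtain $\Sigma_\varepsilon$ as the image of a
map $\iota_\varepsilon$ that parametrizes it by $u\in S$, with
$\iota_\varepsilon\to\iota_0$ in $C^1$. This proves statement 2.

It remains to find the motion on $\Sigma_\varepsilon$. At $\varepsilon=0$,
equation (\ref{memory}) conserves $u$ for every state with $m\ne0$. Hence
$(u_{t+1}-u_t)/\varepsilon$ extends to a smooth function of $\varepsilon$ and
the state, and so does $(u_{t+4}-u_t)/\varepsilon$. Call the latter
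$\Psi_\varepsilon$. Then (\ref{euler}) holds with
$X_\varepsilon=\Psi_\varepsilon\circ\iota_\varepsilon$, provided we verify the
bound, and $X_\varepsilon\to\Psi_0\circ\iota_0$ in $C^1$. We have
\[
\Pi_u\,DH(cru)=\frac{\psi(cr)}{cr}\,\Pi_u=\frac1c\,\Pi_u .
\]
At $m=ru$ and $\varepsilon=0$, one step therefore contributes
$\rho_1\Pi_u\phi_t/(cr)$. Summing over the four steps of the unperturbed orbit
gives
\[
\Psi_0\circ\iota_0=\sum_j\kappa_j\,\Pi_u\big(v_{1j}Z_{1j}+v_{2j}Z_{2j}\big)=X_0 .
\]
So $\|X_\varepsilon-X\|_{C^1}<\delta$ for small $\varepsilon$, which is
statement 3.\done

\subsection*{Itinerancy, chaos and finite networks}

Two choices of $X$ recover phenomena reported in \cite{mtc}, anywhere in the
range of Theorem \ref{flows}.

\medskip\noindent\textit{Itinerancy.}
The signs of $\eta^1,\dots,\eta^d$ are independent unbiased binary patterns.
At $u=\pm e_\mu$ the equilibrium activity $\tanh(cr\,\eta\cdot u)$ has overlap
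$\pm\E_\eta\tanh(cr|\eta^1|)$ with the $\mu$th of them. Let $d\ge4$, and
prescribe any finite cyclic list of patterns and antipatterns, with repetitions
allowed. Take an embedded closed curve in $S$ that passes close to the
corresponding points in this order, and let $X$ have it as a hyperbolic
attracting cycle. In a suitable thin tube around the curve, $X$ points strictly
inwards near the boundary and strictly advances the coordinate along the curve.
Both properties pass to (\ref{euler}) for small $\delta$ and $\varepsilon$. The
network then repeats the prescribed visits forever.

\medskip\noindent\textit{Chaos.}
Let $X$ be smooth with a nontrivial hyperbolic attractor, such as a suspended
Plykin attractor for $d=4$. There are a compact neighborhood $U$ of the
attractor, a continuous field of cones on $U$, and a time $T$ with the following
properties. The time--$T$ map sends $U$ into its interior, sends cones strictly
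into cones, and stretches their vectors by more than a factor of two. These
conditions are open in $C^1$. By Gronwall's inequality, the
$\lfloor T/\varepsilon\rfloor$th iterate of (\ref{euler}) tends in $C^1$ to the
time--$T$ map as $\delta,\varepsilon\to0$. The network thus has an attracting
set on which every orbit has a positive Lyapunov exponent.

\medskip\noindent\textit{Finite $N$.}
Fix a network and $\zeta>0$. There is $k>0$ such that, for large $N$, the
empirical overlaps satisfy
\begin{equation}
|\pi_{t+1}-F(\pi_t)|\le\zeta\quad\text{for all }t\le e^{kN}
\label{finite}
\end{equation}
with probability at least $1-e^{-kN}$. Indeed, the conditional mean of
$\pi_{t+1}$ is, up to $O(1/N)$, the expression (\ref{F}) with $\E$ replaced by
the average over the nodes. That expression is uniformly Lipschitz on a bounded
set. Hoeffding's inequality \cite{hoeffding} on a finite net places it within
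$\zeta/3$ of $F$, except with exponentially small probability. Given the
present state, the new activities are independent. A second use of the
inequality and a union bound over $t$ give (\ref{finite}). For a single rate
one may instead activate exactly $\lfloor\rho N\rfloor$ random nodes, as in
\cite{mtc}, since the inequality also holds for sampling without replacement.

For small $\zeta$, a sequence obeying (\ref{finite}) cannot leave a strictly
trapping region. The itineraries above therefore persist in the stochastic
network, once started near them, for times exponential in $N$.

\section{Discussion}

Of the two ingredients combined in \cite{mtc}, silent nodes alone suffice for
chaos and itinerancy, and we have located exactly where they suffice. This is
consistent with the observation made there that $\rho$ has no qualitative effect
on the plain Hopfield--Hebb network. Theorem \ref{order} uses only the lower
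edge of the spectrum, and for $W\ge0$ the proof of part (i) applies at every
$\beta$ and $\rho$. What fails is the extension of that observation to general
fixed weights. An arbitrarily small fraction of additional nodes, with suitable
symmetric connections, can make a Hebbian memory follow any flow.

The quantity $\Gamma$ in (\ref{Gamma}) explains why there are two thresholds. A
silent node reports an old field, so a population acts as the filter $K_i$. On
sequences of period two this filter is self--adjoint, because a delay cannot be
told from an advance. With a common rate, a two--cycle then gives $\Gamma=0$,
and the construction has to wait for a clock of period four. With two rates the
filters differ, and a two--cycle is enough. In particular, the period--two
theorem for parallel updating is fragile. For every $\beta>1$ it can be
destroyed by letting a fraction $O(\varepsilon)$ of the nodes be silent with an
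arbitrarily small probability.

The thresholds refer to the whole class of networks satisfying (\ref{norm}). A
given network may stay simple far beyond them. Our examples are designed, have
populations of very different sizes, and move slowly; we give no estimate of the
speed $\varepsilon$ or of the number of pairs needed for a given accuracy. We
also do not determine the thresholds under the stronger constraint
$\sum_j|w_{ij}|\le1$, or when the number of patterns grows in proportion to $N$.

\begin{thebibliography}{99}

\bibitem{hopfield} J.~J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).

\bibitem{goles} E. Goles and J. Olivos, \textit{Periodic behaviour of generalized threshold functions}, Discrete Math. \textbf{30}, 187 (1980).

\bibitem{marcus} C.~M. Marcus and R.~M. Westervelt, \textit{Dynamics of iterated--map neural networks}, Phys. Rev. A \textbf{40}, 501 (1989).

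\bibitem{mtc} J. Marro, J.~J. Torres and J.~M. Cortes, \textit{Complex networks: time--dependent connections and silent nodes}, arXiv preprint (October 2007).

\bibitem{tmcw} J.~J. Torres, J. Marro, J.~M. Cortes and B. Wemmenhove, \textit{Instabilities in attractor networks with fast synaptic fluctuations and partial updating of the neurons activity}, arXiv:0805.1210.

\bibitem{chen} L. Chen and K. Aihara, \textit{Chaos and asymptotical stability in discrete--time neural networks}, Physica D \textbf{104}, 286 (1997); arXiv:chao-dyn/9701020.

\bibitem{wang} X. Wang, A. Jagota, F. Botelho and M. Garzon, \textit{Absence of cycles in symmetric neural networks}, Neural Comput. \textbf{10}, 1235 (1998).

\bibitem{funahashi} K. Funahashi and Y. Nakamura, \textit{Approximation of dynamical systems by continuous time recurrent neural networks}, Neural Networks \textbf{6}, 801 (1993).

\bibitem{rios} M. R\'{\i}os Wilson and G. Theyssier, \textit{On symmetry versus asynchronism: at the edge of universality in automata networks}, arXiv:2105.08356.

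\bibitem{stahl} C. Stahl, E. Lake and V. Khemani, \textit{Brownian ratchets and pumps universally simulate many--body active dynamics}, arXiv:2607.01231.

\bibitem{zames} G. Zames and P.~L. Falb, \textit{Stability conditions for systems with monotone and slope--restricted nonlinearities}, SIAM J. Control \textbf{6}, 89 (1968).

\bibitem{orponen} P. Orponen, \textit{The computational power of discrete Hopfield nets with hidden units}, Neural Comput. \textbf{8}, 403 (1996).

\bibitem{sounas} D.~L. Sounas and A. Al\`u, \textit{Non--reciprocal photonics based on time modulation}, Nature Photonics \textbf{11}, 774 (2017).

\bibitem{zhang} K. Zhang, \textit{Representation of spatial orientation by the intrinsic dynamics of the head--direction cell ensemble: a theory}, J. Neurosci. \textbf{16}, 2112 (1996).

\bibitem{polacik} P. Pol\'a\v{c}ik, \textit{Complicated dynamics in scalar semilinear parabolic equations in higher space dimension}, J. Differential Equations \textbf{89}, 244 (1991).

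\bibitem{vakulenko} S.~A. Vakulenko, \textit{Dissipative systems generating any structurally stable chaos}, Adv. Differential Equations \textbf{5}, 1139 (2000).

\bibitem{hornik} K. Hornik, \textit{Approximation capabilities of multilayer feedforward networks}, Neural Networks \textbf{4}, 251 (1991).

\bibitem{fenichel} N. Fenichel, \textit{Persistence and smoothness of invariant manifolds for flows}, Indiana Univ. Math. J. \textbf{21}, 193 (1971).

\bibitem{hps} M.~W. Hirsch, C.~C. Pugh and M. Shub, \textit{Invariant Manifolds}, Lecture Notes in Mathematics 583 (Springer, 1977).

\bibitem{hoeffding} W. Hoeffding, \textit{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\end{thebibliography}

\end{document}
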